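# The Intrinsic Complexity of Learning a Body Schema by Motor Babbling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify a geometric quantity that governs how hard a body is to learn. A robot with $N$ revolute joints draws its joint angles independently and uniformly in limited ranges, and sees its end-effector with Gaussian noise. The *concurrency index* $\kappa$ is the largest $k$ such that $k$ consecutive rotation axes can be visited in order by a path of length at most $2^{-k}$, links being of length at most one. We give an algorithm that needs no initial guess and learns which joints move the end-effector, their order and their axes. It requires that consecutive axes be distinct and that the end-effector be off the last axis. Its cost is polynomial in $N$, in $2^\kappa$, and in the inverses of the accuracy and of these separations. Conversely, assume that the separations are bounded below and that consecutive axes which nearly meet do so at an angle bounded below. Then every such body requires a statistical query cost of $2^{\Omega(\kappa)}/\mathrm{poly}(N)$, even if only the zeros of its encoders are unknown. An exponential lower bound also holds for online learners with limited memory.

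## 1. Introduction

An infant moves many joints at once long before it can control them one by one, and it comes to know its body from such movements. Robots that learn their body schema imitate this process. They visit random postures, watch their hands, and fit a kinematic model to what they see.

Hersch, Sauser and Billard [8] showed in simulation that an online gradient rule can do this for a humanoid with 24 degrees of freedom (DOFs). Their convergence theorem concerns one joint, and their discussion leaves two problems open. First, their learner must be told the structure of the body. Second, they noticed that some bodies seem harder to learn than others, whatever the number of joints. They asked whether this comes from their procedure, or from an intrinsic complexity that depends on the succession of the axes.

We address both problems for independent, uniformly distributed joint angles of limited range. We define an integer $\kappa$ that measures how many consecutive axes nearly pass through one point. For each body satisfying a regularity condition, the cost of learning in the statistical query model lies between

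$$N^{-C}\,2^{c\kappa}\qquad\text{and}\qquad N^{C}\,2^{C\kappa}.$$

The lower bound holds for a learner that knows everything except the zeros of the encoders. The upper bound is attained by a learner that does not even know which joints belong to the limb. An intrinsic complexity therefore exists, and for given $\kappa$ the number of joints and the unknown structure contribute only polynomially to it.

Section 2 reviews earlier work, and Section 3 defines the problem and the index. Section 4 describes the algorithm and states the results. Section 5 applies them to several bodies. A discussion and a conclusion follow in Sections 6 and 7, and the proofs are in the appendices.

## 2. Related work

If a robot can move one joint while holding the others still, each axis can be read from the resulting circular motion. This is classical in calibration [11] and is used in recent self-models with known connectivity [2]. Random postures do not provide such motions.

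For arbitrary postures, the Kinematic Bézier Maps of Ulbrich *et al.* [14] turn learning into linear least squares. They need no initial guess, but have $3^n$ vector coefficients for $n$ joints. Structure has been learned by observing the intermediate links. Sturm *et al.* [13] select a Bayesian network from the poses of the body parts. Dalla Libera *et al.* [5] prove that their method finds the joint order, given a noiseless pose marker on every link and single-joint motions. We know of no earlier polynomial guarantee for long chains from random postures and end-effector positions alone, even with known structure. Nor do we know of an earlier exponential lower bound in terms of the body's geometry.

Several ideas below have antecedents elsewhere. Undoing the factors of a product one by one is used in the tomography of matrix product states [4]. Making each estimate insensitive, to first order, to earlier errors is the principle of Neyman orthogonality [3]. The index $\kappa$ plays a role like that of the leap complexity of Abbe *et al.* [1]. Giapitzakis *et al.* [7] derive statistical query bounds for semiautomata from a random walk on a product of two symmetric groups, and we use a walk on $SO(3)\times SO(3)$ in a similar way. Appendix C adapts the method of Raz [12] and of Garg, Raz and Tal [6] to continuous observations.

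## 3. The body schema

### 3.1. *Kinematic chains*

The robot has $N\ge2$ encoders, with readings $\theta\in\mathbb R^N$. The chain from the camera to the end-effector has $n$ revolute joints, $1\le n\le N$, read by distinct encoders $j_1,\dots,j_n$. We call this list the *structure*.

In the zero posture the links are vectors $l_1,\dots,l_{n+1}$, with $|l_i|\le1$. Joint $i$ lies at $c_i=l_1+\dots+l_i$. Its axis is the line $L_i$ through $c_i$ with unit direction $a_i$. Let $R_i(t)$ be the rotation of angle $t$ about $a_i$, and let $G_i(t)x=c_i+R_i(t)(x-c_i)$. The kinematic function is

$$K(\theta)=G_1(\theta_{j_1})\circ\cdots\circ G_n(\theta_{j_n})(c_{n+1}).\tag{1}$$

This is the model of [8]. The *separation* of the body is

$$\gamma=\min\Big\{1,\ \operatorname{dist}(c_{n+1},L_n),\ \min_{i<n}\big(|a_i\times a_{i+1}|+\operatorname{dist}(c_{i+1},L_i)\big)\Big\}.\tag{2}$$

We assume $\gamma>0$. Otherwise the last joint has no visible effect or two consecutive joints commute, and $K$ does not determine the structure.

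### 3.2. *Motor babbling*

Fix $0<\omega\le1$ and $\sigma>0$. In one observation $(\theta,y)$, the angles $\theta_j$ are independent and uniform on known ranges $[-w_j,w_j]$, with $\omega\le w_j\le\pi-\omega$. The camera reports

$$y=K(\theta)+\sigma\nu,\tag{3}$$

where $\nu$ is an independent standard Gaussian vector. Observations are independent of one another. All results refer to this model.

We consider two kinds of learners, both possibly randomized and with unlimited computation.

A *statistical query learner* [9] of cost $Q\ge1$ adaptively chooses at most $Q$ functions $q(\theta,y)$ with values in $[-1,1]$. For each one it receives the mean $\mathbb E q$, with an arbitrary error of at most $1/Q$. This describes methods based on averages, such as moments or averaged gradients.

An *online learner with $m$ bits* has at most $2^m$ states. After each observation it updates its state by an arbitrary rule, which may depend on time. Its output is a function of its last state.

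### 3.3. *The concurrency index*

We say that $k$ consecutive axes $L_{p+1},\dots,L_{p+k}$ form a *cluster* if there are points $x_i\in L_{p+i}$ with

$$|x_1-x_2|+\dots+|x_{k-1}-x_k|\le2^{-k}.\tag{4}$$

The *concurrency index* $\kappa\ge1$ is the size of the largest cluster.

Two consecutive axes are both fixed in the link between them, so $\kappa$ does not depend on the posture. It is also unchanged when a joint slides along its own axis, which alters the skeleton but not $K$.

## 4. Learning the body schema

### 4.1. *Single joint recognition*

A *twist* is a vector field $\xi(x)=a\times x+b$. It is a *unit* twist if $|a|=1$, and its axis is then the line through $a\times b$ with direction $a$. Joint $i$ has the twist $\xi_i(x)=a_i\times(x-c_i)$.

The first joint turns the rest of the chain about a fixed line, so $\partial_{j_1}K=\xi_1(K)$. This identity is affine in $K$, and it survives averaging over any of the other angles. We will show that it singles out the first joint, even after all but four angles have been averaged out. Such averages can be estimated from babbling.

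### 4.2. *Multi-segment learning*

The algorithm recognizes the first joint, undoes its motion in subsequent observations, and repeats. Its only parameter is an accuracy $\eta$. Here $\|\cdot\|$ denotes the root mean square over a full turn of each angle.

Start with $U=\{1,\dots,N\}$ and with $\hat T$ equal to the identity.

1. Put $z=\hat T(\theta)^{-1}y$. For each $S\subset U$ with $|S|\le4$, the function $Z_S=\mathbb E[z\mid\theta_S]$ is a trigonometric polynomial of degree at most one in each angle. Estimate it by a polynomial $\hat Z_S$ of the same form, with error at most $\eta$ at all real angles.
2. If $\|\partial_j\hat Z_S\|\le\eta$ for all $S$ and $j\in S$, stop and return $\hat K(\theta)=\hat T(\theta)\hat Z_\emptyset$.
3. Otherwise choose $j\in U$ and a unit twist $\xi$ that minimize, to within $\eta$,
$$J(j,\xi)=\Big(\sum_{S\ni j}\|\partial_j\hat Z_S-\xi(\hat Z_S)\|^2\Big)^{1/2}.\tag{5}$$
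4. Record $j$ as the next encoder and the axis of $\xi$ as the next axis. Let $\hat G(t)$ be the rotation about this axis. Replace $\hat T$ by $\hat T\circ\hat G(\theta_j)$, remove $j$ from $U$, and return to step 1.

### 4.3. *Convergence*

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $\omega$ and $\sigma$, with the following property. Consider a body with $\gamma>0$, a known bound $\Lambda\ge N2^\kappa/\gamma$, and $0<\varepsilon,\delta<1$. With $\eta=\varepsilon\Lambda^{-C_1}$, the algorithm returns $n$ and $j_1,\dots,j_n$ exactly. Its axes $\hat L_i$, their directions $\hat a_i$ and its kinematic function satisfy*

$$|\hat a_i-a_i|\le\varepsilon,\qquad \operatorname{dist}(c_i,\hat L_i)\le\varepsilon,\qquad \sup_{\theta\in\mathbb R^N}|\hat K(\theta)-K(\theta)|\le\varepsilon .$$

*All the estimates of step 1 can be obtained from $\Lambda^{C_2}\varepsilon^{-2}\log(2/\delta)$ observations with probability at least $1-\delta$. The number of operations is polynomial in this quantity. The estimates can also be obtained by statistical queries at cost $(\Lambda/\varepsilon)^{C_2}$.*

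The proof is in Appendix A. The main difficulty is that each axis is estimated through all the earlier, inexact ones. If every stage multiplied the error by a constant, the cost would be exponential in $n$. However, the average of rigid motions that are close to one another is rigid up to *second* order. To first order, the earlier errors only displace the rest of the chain rigidly, and the algorithm is insensitive to such a displacement. The errors therefore add up instead of multiplying.

### 4.4. *Intrinsic complexity*

A single known body requires no learning, so we leave unknown only the zeros of some encoders. For $\varphi\in\mathbb R^N$, put $K_\varphi(\theta)=K(\theta+\varphi)$. This is the same mechanism with another zero posture. It has the same structure, link lengths, $\gamma$ and $\kappa$.

The next two theorems use the following hypothesis, for a fixed $0<\alpha\le1$.

**(H)** The body has a cluster of $k$ axes in which consecutive directions satisfy $|a_i\times a_{i+1}|\ge\alpha$, and $\operatorname{dist}(c_{n+1},L_n)\ge\alpha$. The offsets of these $k$ joints are independent and uniform on the circle, and the other offsets are zero. The learner knows $K$ and observes $K_\varphi$.

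The positive constants $c,C,\varepsilon_0$ below depend only on $\alpha,\omega,\sigma$.

**Theorem 2.** *Assume (H) and $k\ge C\log N$. For every statistical query learner of cost at most $2^{ck}$, there are admissible answers for which, with probability at least $0.9$, its output satisfies $\mathbb E_\theta|\hat K-K_\varphi|\ge\varepsilon_0$.*

**Theorem 3.** *Assume (H) and $k\ge C\log N$. Consider an online learner with at most $ck^2/\log N$ bits that uses at most $2^{ck}$ observations. With probability at least $0.9$, its output satisfies $\mathbb E_\theta|\hat K-K_\varphi|\ge\varepsilon_0$.*

The proofs are in Appendices B and C.

Call a body *$\alpha$-regular* if $\operatorname{dist}(c_{n+1},L_n)\ge\alpha$ and, for each $i<n$, either $\operatorname{dist}(L_i,L_{i+1})\ge\alpha$ or $|a_i\times a_{i+1}|\ge\alpha$. Consider the statistical query learners that know $K$ and, for every $\varphi$ and all admissible answers, reach a mean error below $\varepsilon_0$ with probability at least $1/2$. Let $Q(K)$ be the infimum of their costs.

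**Corollary.** *Every $\alpha$-regular body satisfies*

$$N^{-C}2^{c\kappa}\le Q(K)\le N^C2^{C\kappa}.\tag{6}$$

*The upper bound is attained knowing only $N$, $\kappa$, $\alpha$ and the observation model. In particular, a family of $\alpha$-regular bodies with unknown offsets can be learned at a statistical query cost polynomial in $N$ if and only if $\kappa=O(\log N)$.*

*Proof.* Since $\gamma\ge\alpha$, Theorem 1 gives the upper bound. If $\kappa$ exceeds a large multiple of $\log N$, then $2^{-\kappa}<\alpha$. Consecutive axes of a largest cluster are then closer than $\alpha$, so regularity gives (H) and Theorem 2 applies. Otherwise the lower bound is at most 1 for a suitable $C$. ∎

### 4.5. *Kinematic trees*

On a humanoid, each tracked end-effector is joined to the head by a chain. If these chains have positive separation, Theorem 1 gives the ordered list of joints of each one. Merging the common initial segments of the lists gives the part of the kinematic tree that they span, rooted at the head. No intermediate body part needs to be seen.

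## 5. Humanoid and other examples

### 5.1. *The humanoid arm*

In the usual 7-DOF arm, consecutive axes are perpendicular. Axes 1–3 meet at the shoulder, axes 3–5 at the elbow and axes 5–7 at the wrist. A path through axes 2, 3, 4 is at least as long as the upper arm, and a path through axes 4, 5, 6 is at least as long as the forearm. Any four consecutive axes contain one of these triples. Hence $\kappa=3$ whenever both segments are longer than $1/16$.

### 5.2. *Random chains*

Fix links of lengths in $[1/2,1]$, and draw the $a_i$ independently and uniformly on the sphere. Then $\mathbb E|l_{i+1}\times a_i|^{-1}\le\pi$, and

$$\operatorname{dist}(L_i,L_{i+1})\ge|(l_{i+1}\times a_i)\cdot a_{i+1}|.$$

Given $a_i$, the right-hand side is uniform on $[0,|l_{i+1}\times a_i|]$. It is thus at most $t$ with probability at most $\pi t$. By Markov's inequality, the same holds for $\operatorname{dist}(c_{n+1},L_n)=|l_{n+1}\times a_n|$. For $t\le1/2$ we get $N2^\kappa/\gamma\le N/t^2$ with probability at least $1-\pi nt$. Random chains of any length are therefore learned in polynomial time with high probability.

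### 5.3. *Two bodies with one skeleton*

Place $n=N$ joints and then the end-effector at successive corners of a unit square, going around as often as needed. If the axes are perpendicular to the square, then $\kappa=1$. If they lie along its diagonals, then $\kappa=n$.

Both bodies are $\tfrac12$-regular, and they differ only in the directions of their axes. The first is learned in polynomial time, while the second has statistical query cost $2^{\Theta(n)}$.

The gradient rule of [8] stores $O(n)$ numbers. Suppose that each has $o(n/\log n)$ bits. By Theorem 3, the rule needs $2^{\Omega(n)}$ observations on the second body with random offsets. This holds for every schedule of learning steps and every initialization independent of the offsets.

## 6. Discussion

The two bounds have one geometric cause. Averaging over a joint pulls the mean position of the end-effector toward the axis of that joint. Along a cluster, these pulls bring the mean exponentially close to the common point, where further rotations have little visible effect. An axis that misses this point restores a lever arm. So the signal decays with the size of a cluster, whatever the length of the chain.

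Several limits should be stated. The lower bounds concern the two classes of learners of Section 3.2, and we prove none for unrestricted polynomial-time algorithms. The exponents in (6) are neither equal nor optimized, and we have not tested the algorithm on a robot. Nearly parallel consecutive axes that meet far away are covered by Theorem 1 but not by the Corollary. The proof of Theorem 1 uses the independence of the angles and the fact that no joint covers a full turn. Finally, our bounds are asymptotic. A particular procedure may have additional difficulties of its own, so they need not explain all the variation observed on short chains in [8].

## 7. Conclusion

Under independent babbling in limited ranges, the structure and geometry of a chain can be learned from its end-effector alone, at a cost polynomial in $N2^\kappa/\gamma$ for fixed accuracy. For every regular body, the exponential dependence on $\kappa$ is unavoidable for statistical query learners. In this sense, the succession of the rotation axes determines how hard a body is to learn.

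## Appendix A. Proof of Theorem 1

Rename the encoders so that $j_i=i$. We write $X\lesssim Y$ for $X\le\Lambda^CY$, where $C$ depends only on $\omega$ and $\sigma$. Put $D=N+1$ and

$$F^s=G_s(\theta_s)\cdots G_n(\theta_n)c_{n+1},\qquad F^{n+1}=c_{n+1}.$$

The conditional mean $F^s_S=\mathbb E[F^s\mid\theta_S]$ is obtained by replacing each $G_i$ with $i\notin S$ by its mean $\bar G_i$. This affine map fixes $L_i$ pointwise and multiplies vectors perpendicular to it by $\sin w_i/w_i\in[\lambda,1)$, where $\lambda=\sin\omega/\pi$. We regard $F^s_S$ as defined at all real angles. Its values lie in the ball of radius $D$ about the origin.

Three elementary facts will be used.

* If a trigonometric polynomial $f$ has degree at most one in each of at most four angles, then $\sup|f|\le9\|f\|$. Also $\sup|\partial_jf|\le\sup|f|$, because in one variable $2f'(t)=f(t+\frac\pi2)-f(t-\frac\pi2)$.
* The distance from $x$ to the axis of a unit twist $\xi$ is $|a\times\xi(x)|$.
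* Put $|\xi|=|a|+|b|$. If $|\xi(x)|\le e$ on a circle of radius $\rho\gtrsim1$ in the ball, then $|\xi|\lesssim e$. Indeed, two perpendicular diameters give $|a|\le\sqrt2e/\rho$, and then $|b|\le e+D|a|$.

### A.1. *Existence of a lever arm*

**Lemma 1.** *For each $s\le n$ there is an $i\in\{s,\dots,n\}$ such that $F^s_{\{s,i\}}$ traces a circle of radius $\gtrsim1$ about $L_s$ as $\theta_s$ varies, for a suitable value of $\theta_i$ if $i>s$.*

*Proof.* Let $m_i=\mathbb EF^{i+1}$, let $x_i$ be its projection on $L_i$, and put $d_i=|m_i-x_i|$. The point $m_{i-1}=\bar G_im_i$ lies between $x_i$ and $m_i$. Hence $|x_{i-1}-x_i|\le d_{i-1}+d_i$.

If $s+\kappa\le n$, the axes $L_s,\dots,L_{s+\kappa}$ are not a cluster, so $2(d_s+\dots+d_{s+\kappa})>2^{-\kappa-1}$. If $s+\kappa>n$, we use $d_n\ge\gamma$. In both cases $d_i\gtrsim1$ for some $i$ with $s\le i\le s+\kappa$. If $i=s$, we are done.

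Otherwise $\bar G_{s+1}\cdots\bar G_{i-1}G_i(\theta_i)m_i$ traces an ellipse whose semi-axes are at least $\lambda^\kappa d_i\gtrsim1$. One of its diameters is perpendicular to $a_s$. One end of that diameter is at distance at least $\lambda^\kappa d_i$ from $L_s$. Applying $G_s(\theta_s)$ to this point gives the circle. ∎

### A.2. *Recognition of the first joint*

Fix $s\le n$, $j\in\{s,\dots,N\}$ and a unit twist $\xi$ with direction $a$ and axis $L$. Define the defect

$$\mathcal D_h=\max_S\ \sup_\theta|\partial_jF^s_S-\xi(F^s_S)|,$$

where $S$ ranges over the sets with $j\in S\subset\{s,\dots,N\}$ and $|S|\le h$.

**Lemma 2.** *Let $0<e\le1$.*

(a) *If $j=s$ and $\mathcal D_3\le e$, then $|\xi-\xi_s|\lesssim e$.*

(b) *For any $j$, if $\mathcal D_3\le e$, then $|a\times a_s|+\operatorname{dist}(c_s,L)\lesssim e$.*

(c) *If $j\ne s$ and $\mathcal D_4\le e$, then $e\gtrsim1$.*

*Proof.* Take $i$ from Lemma 1 and put $F=F^s_{\{s,i,j\}}$. Then $\partial_sF=\xi_s(F)$.

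(a) The twist $\xi-\xi_s$ is bounded by $e$ on the circle of Lemma 1.

(b) Let $r=\partial_jF-\xi(F)$. Since mixed derivatives commute,

$$\partial_sr=a_s\times r+\zeta(F),\qquad \zeta(x)=a_s\times\xi(x)-a\times\xi_s(x).\tag{A.1}$$

By the Jacobi identity, $\zeta$ is a twist with linear part $x\mapsto(a_s\times a)\times x$. Equation (A.1) gives $|\zeta(F)|\le2e$. After averaging over $\theta_j$ if $j\notin\{s,i\}$, this bound holds on the circle of Lemma 1. Thus $|\zeta|\lesssim e$, and so

$$|a_s\times a|\lesssim e,\qquad |a_s\times\xi(c_s)|=|\zeta(c_s)|\lesssim e .$$

Now $|\xi(F)|\le e+D$ and $\xi$ is 1-Lipschitz, so $|\xi(c_s)|\le1+3D$. As $a$ is within $\lesssim e$ of $\pm a_s$, we obtain $\operatorname{dist}(c_s,L)=|a\times\xi(c_s)|\lesssim e$.

(c) If $s=n$, then $\partial_jF=0$. So $\xi$ is bounded by $e$ on the circle, and $1=|a|\lesssim e$.

If $s<n$, setting $\theta_s=0$ in $F^s_{S\cup\{s\}}$ gives $F^{s+1}_S$. The hypothesis of (b) therefore holds for both $s$ and $s+1$. So $a_s$ and $a_{s+1}$ are within $\lesssim e$ of $\pm a$, and $c_s$ and $c_{s+1}$ are within $\lesssim e$ of $L$. It follows that

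$$\gamma\le|a_s\times a_{s+1}|+|a_s\times(c_{s+1}-c_s)|\lesssim e.\qquad∎$$

### A.3. *Propagation of errors*

**Lemma 3.** *Let $A$ be a random rotation matrix, and let $O\in SO(3)$ minimize $u^2=\mathbb E\|A-O\|_F^2$, in the Frobenius norm. Then $\|\mathbb EA-O\|_{\rm op}\le u^2/2$.*

*Proof.* The rotation $O$ maximizes $\operatorname{tr}(O^T\mathbb EA)$. The first-order condition says that $O^T\mathbb EA$ is symmetric. Hence $2(I-O^T\mathbb EA)=\mathbb E(A-O)^T(A-O)$, which is positive semidefinite with trace $u^2$. ∎

Suppose that the algorithm has selected the encoders $1,\dots,k$, in this order, with rotations $\hat G_1,\dots,\hat G_k$. We treat these estimates as fixed. Expectations and the norm $\|\cdot\|_2$ refer to a new random posture. Put

$$X_k=(\hat G_1\cdots\hat G_k)^{-1}G_1\cdots G_k,\qquad z_k=X_kF^{k+1}.$$

The rigid motion $X_k$ depends only on $\theta_1,\dots,\theta_k$. Let $\bar X_k$ be its mean and $A_k$ its linear part. Take $O_k$ and $u_k$ from Lemma 3, and define

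$$H_kx=O_kx+\bar X_k(0),\qquad v_k=\|z_k-\bar X_kF^{k+1}\|_2 .$$

Then $H_k$ is a fixed rigid motion, $H_0$ is the identity, and $u_0=v_0=0$.

The noise has mean zero given $\theta$, so independence of the angles gives $Z_S=\bar X_kF^{k+1}_S$. By Lemma 3, at all real angles,

$$|\hat Z_S-H_kF_S^{k+1}|\le e_k:=\eta+Du_k^2.\tag{A.2}$$

*One stage.* If $k=n$, every $Z_S$ is constant, and the algorithm stops. Let $k<n$, and let $e_k$ be below a sufficiently high power of $1/\Lambda$. By Lemma 1, $\|\partial_{k+1}F_S^{k+1}\|\gtrsim1$ for some $S$, so the algorithm does not stop.

To a unit twist $\xi$ associate the unit twist $\xi'(x)=O_k^T\xi(H_kx)$. By (A.2), each norm in (5) differs by at most $2e_k$ from $\|\partial_jF_S^{k+1}-\xi'(F_S^{k+1})\|$. These last norms all vanish for $j=k+1$ and $\xi'=\xi_{k+1}$, and there are at most $N^3$ of them. The selected pair $(j,\xi')$ therefore has $\mathcal D_4\lesssim e_k$. Lemma 2(c) forces $j=k+1$, and Lemma 2(a) gives

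$$|\xi'-\xi_{k+1}|\lesssim e_k.\tag{A.3}$$

The map $G'=H_k^{-1}\hat G_{k+1}H_k$ is the rotation about the axis of $\xi'$. Let $R'$ be its linear part. By (A.3) and the Rodrigues formula, there is a number $M$ with $1\le M\lesssim1$, *independent of $k$*, for which the following holds. Whenever $e_k\le1/M$, the correct encoder is selected, and for all $t$ and $|x|\le D$,

$$\|R'(t)-R_{k+1}(t)\|_F\le Me_k,\qquad|G'(t)x-G_{k+1}(t)x|\le Me_k.\tag{A.4}$$

*The recursion.* We have $A_{k+1}=(O_kR'O_k^T)^{-1}A_kR_{k+1}$, so

$$\|A_{k+1}-O_k\|_F=\|A_kR_{k+1}-O_kR'\|_F\le\|A_k-O_k\|_F+Me_k.\tag{A.5}$$

Since $\hat G_{k+1}$ is an isometry and $\|z_k-H_kF^{k+1}\|_2\le v_k+e_k$, we also have

$$\|z_{k+1}-H_kF^{k+2}\|_2=\|z_k-H_kG'F^{k+2}\|_2\le v_k+2Me_k.\tag{A.6}$$

The rotation $O_{k+1}$ is the best constant rotation for $A_{k+1}$. The conditional mean $\bar X_{k+1}F^{k+2}$ is the best approximation of $z_{k+1}$ by a function of $\theta_{k+2},\dots,\theta_N$. Hence

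$$u_{k+1}\le u_k+M(\eta+Du_k^2),\qquad v_{k+1}\le v_k+2M(\eta+Du_k^2).\tag{A.7}$$

Take $\eta\le1/(4DM^2N^2)$. If $u_k\le2Mk\eta$, then $Du_k^2\le\eta$, and so $e_k\le2\eta\le1/M$. By induction, all stages are correct, with $u_k\le2Mk\eta$ and $v_k\le4Mk\eta$.

*Accuracy.* Equation (A.5) and the bounds on $u_k,u_{k+1}$ give $\|O_{k+1}-O_k\|_F\lesssim\eta$. Both $H_kF^{k+2}$ and $H_{k+1}F^{k+2}$ are within $\lesssim\eta$ of $z_{k+1}$ in $\|\cdot\|_2$. Thus $|H_{k+1}(0)-H_k(0)|\lesssim\eta$. Summing over at most $N$ stages shows that each $H_k$ is within $\lesssim\eta$ of the identity on the ball.

By (A.2)–(A.4), the directions, the axes, the maps $\hat G_i$ on the ball and the final point $\hat Z_\emptyset$ all have errors $\lesssim\eta$. Replacing the factors of (1) by their estimates one at a time, from the left, gives $\sup|\hat K-K|\lesssim\eta$. All these errors are at most $\varepsilon$ when $C_1$ is large enough.

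### A.4. *Cost*

The preceding bounds give $\mathbb E|z|^2=O(N^2)$ at each stage, provided the earlier estimates were accurate. Orthonormalize $1,\cos t,\sin t$ for the uniform law on each $[-w_j,w_j]$. The resulting functions are bounded on $\mathbb R$ in terms of $\omega$. The coefficients of $Z_S$ in the product basis are the means of $z$ times the basis functions.

Each stage thus needs $O(N^4)$ scalar means, of variables with second moment $O(N^2)$, to within a constant multiple of $\eta$. The median of means obtains them from $O(N^2\eta^{-2}\log(N/\delta))$ new observations, with failure probability at most $\delta/(N+1)$. For statistical queries, clip each variable at a large multiple of $N^2/\eta$ and rescale it. The bias is a small multiple of $\eta$, and a query error of order $\eta^2/N^2$ suffices.

Finally, $J^2$ is quadratic in $(a,b)$. After minimizing over $b$, the function $J$ has Lipschitz constant $\lesssim1$ in $a$. A grid of polynomial size on the unit sphere therefore carries out step 3. ∎

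## Appendix B. Proof of Theorem 2

From now on, $c$ and $C$ depend only on $\alpha,\omega,\sigma$ and may change from line to line.

### B.1. *A reference distribution*

Let the cluster consist of joints $p+1,\dots,p+k$, and let $o\in L_{p+k}$ be the last point of its path. Translate each axis of the cluster, by at most $2^{-k}$, so that it passes through $o$. This changes $K_\varphi$ by at most $2k2^{-k}$ and turns it into

$$K_\varphi^\circ(\theta)=T\big(o+W(\theta+\varphi)v\big).\tag{B.1}$$

Here $T=G_1\cdots G_p$, $W=R_{p+1}\cdots R_{p+k}$ and $v=F^{p+k+1}-o$. Neither $T$ nor $v$ depends on $\varphi$. Both $o$ and $c_{p+k}$ lie on $L_{p+k}$ and within distance 1 of $L_{p+k-1}$. Hence $|o-c_{p+k}|\le2/\alpha$, and $|v|\le CN$.

Let $x_0=T(o+|v|u)$, where $u$ is an independent uniform unit vector. Let $P_0$ be the law of $(\theta,x_0+\sigma\nu)$, and let $P_\varphi$ be the law of an observation of $K_\varphi$.

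We have $|v|\ge c$ with probability at least $1/2$. Indeed, if $p+k=n$, then $|v|\ge\alpha$. Otherwise, as $\theta_n$ varies, $v$ is uniform on a circular arc of radius at least $\alpha$ and angle at least $2\omega$.

Of two antipodal points on a sphere of radius $|v|$, one is at distance at least $|v|$ from any given point. So there is a constant $\varepsilon_0>0$ such that every function $\hat K$ satisfies

$$\mathbb E\min\{1,|\hat K(\theta)-x_0|\}\ge2\varepsilon_0.\tag{B.2}$$

### B.2. *Mixing of two postures*

Let $SO(3)\times SO(3)$ act on the functions of mean zero in $L^2(S^2\times S^2)$ by

$$\rho(g,g')h(u,u')=h(g^{-1}u,g'^{-1}u').$$

This representation is unitary and has no nonzero invariant vector. Let $\Pi_i$ be the average of $\rho(R_i(t),R_i(t))$ over a full turn, which is an orthogonal projection. For a vector of angles $\psi$, put $V_i=\rho(I,R_i(\psi_i))$, which commutes with $\Pi_i$. The offsets are independent, so

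$$\mathcal M_\psi:=\mathbb E_\varphi\,\rho\big(W(\varphi),W(\varphi+\psi)\big)=\prod_{i=p+1}^{p+k}\Pi_iV_i.\tag{B.3}$$

We use one published fact, due to Lowenthal [10]. If two lines through the origin make an angle $\beta\in(0,\pi/2]$, then every rotation is a product of at most $2+\pi/\beta$ rotations about these lines.

**Lemma 4.** *If $p+1<i<p+k$ and $\omega/2\le|\psi_i|\le\omega$, then $\|\Pi_{i-1}V_i\Pi_i\Pi_{i+1}\|\le1-c$.*

*Proof.* Take a unit vector $f$ in the range of $\Pi_{i+1}$. Put $h=\Pi_if$, and define $e\ge0$ by $\|\Pi_{i-1}V_ih\|^2=1-e^2$. By Pythagoras' theorem,

$$\|h\|^2\ge1-e^2,\qquad\|f-h\|\le e,\qquad\|V_ih-\Pi_{i-1}V_ih\|\le e.$$

The displacement $d(g,g')=\|\rho(g,g')h-h\|$ is subadditive under products and unchanged under inversion. We have $d(g,g)=0$ for rotations $g$ about $a_i$, and $d(g,g)\le2e$ for rotations about $a_{i+1}$. Lowenthal's theorem gives $d(g,g)\le Ce$ for all $g$.

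The same argument applies to $V_ih$, with the axes $a_i$ and $a_{i-1}$. Writing $R=R_i(\psi_i)$, it gives $d(g,R^{-1}gR)\le Ce$. Consequently

$$d(I,g^{-1}R^{-1}gR)\le Ce\qquad\text{for all }g.$$

This commutator is $I$ for $g=I$. It is $R^2$ when $g$ is a half-turn about an axis perpendicular to $a_i$. By continuity, its angle takes every value in $[0,\omega]$. Conjugating by diagonal elements, we get $d(I,g')\le Ce$ for every rotation $g'$ of angle at most $\omega$.

Every rotation is a product of $\lceil\pi/\omega\rceil$ of these, so $d\le Ce$ on the whole group. The average of $\rho(g,g')h$ over the group is zero, which gives $\|h\|\le Ce$. Thus $1-e^2\le C^2e^2$, and $e$ is bounded below. ∎

**Lemma 5.** *Let $q(\theta,x)$ be bounded by 1 in absolute value, and Lipschitz in $x$ with constant $\max\{1,1/\sigma\}$. Then*

$$\mathbb E_\varphi\big(\mathbb E_\theta\, q(\theta,K_\varphi(\theta))-\mathbb E\,q(\theta,x_0)\big)^2\le CN2^{-ck}.$$

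*Proof.* Since $|K_\varphi-K^\circ_\varphi|\le2k2^{-k}$, it suffices to treat $K_\varphi^\circ$. Let $h_\theta(u)$ be $q(\theta,T(o+|v|u))$ minus its mean over $u\in S^2$. Put $u_\theta=v/|v|$, chosen arbitrarily if $v=0$. Expand the square using an independent copy $\theta'$, and shift $\varphi$ by $\theta$. The quantity to bound becomes

$$\mathbb E_{\theta,\theta'}\big[\mathcal M_{\theta'-\theta}^*(h_\theta\otimes h_{\theta'})\big](u_\theta,u_{\theta'}).\tag{B.4}$$

The function in brackets is an average of rotated copies of $h_\theta\otimes h_{\theta'}$. It is therefore bounded by 4 and is $CN$-Lipschitz. Its $L^2$ norm is at most $4\|\mathcal M_{\theta'-\theta}\|$. If its absolute value is $t$ at some point, it is at least $t/2$ on a set of measure at least $c(t/N)^4$. Hence $t\le CN^{2/3}\|\mathcal M_{\theta'-\theta}\|^{1/3}$.

Group the factors of (B.3) into $\lfloor k/3\rfloor$ consecutive triples and a remainder. The differences $\psi_i=\theta_i'-\theta_i$ are independent, with density at least $1/(4\pi)$ on $[-\omega,\omega]$. Lemma 4 thus applies to each triple independently, with probability at least $\omega/(4\pi)$. All factors have norm at most one, so $\mathbb E\|\mathcal M_{\theta'-\theta}\|^{1/3}\le(1-c)^{\lfloor k/3\rfloor}$. ∎

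### B.3. *Statistical queries*

For a query $q$, the function $\mathbb E_\nu q(\theta,x+\sigma\nu)$ is $(1/\sigma)$-Lipschitz in $x$. Put $\Delta=2^{-c_0k}$, with $c_0>0$ a small constant. For $k\ge C\log N$, Lemma 5 gives

$$\mathbb E_\varphi(\mathbb E_{P_\varphi}q-\mathbb E_{P_0}q)^2\le\Delta^2\qquad\text{whenever }|q|\le1.\tag{B.5}$$

Apply Lemma 5 also to $\min\{1,|\hat K(\theta)-x|\}$. With (B.2) and Chebyshev's inequality, it shows that every fixed $\hat K$ satisfies

$$\Pr_\varphi\big(\mathbb E_\theta|\hat K-K_\varphi|<\varepsilon_0\big)\le\Delta^2/\varepsilon_0^2.\tag{B.6}$$

Fix the random choices of a learner of cost $Q\le\Delta^{-1/2}$. Answer each query by its mean under $P_0$ when this is admissible, and exactly otherwise. The run in which all answers come from $P_0$ has fixed queries and a fixed output. By (B.5), the actual run departs from it with probability at most $Q(Q\Delta)^2\le\Delta^{1/2}$. By (B.6), the learner succeeds with probability at most $\Delta^{1/2}+\Delta^2/\varepsilon_0^2\le0.1$. ∎

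## Appendix C. Proof of Theorem 3

We follow the truncation and potential method of [6, 12]. Here $x=(\theta,y)$ denotes an observation, and $\mathbb E_0$ is the mean under $P_0$. Inner products and norms refer to the uniform law of $\varphi$.

### C.1. *Likelihood ratios*

Suppose that $|\nu|\le k$. Given $\theta$, the point $x_0$ is uniform on a sphere of radius at most $CN$ through $K^\circ_\varphi(\theta)$. A fraction at least $c/(kN)^2$ of this sphere lies within $4/k$ of $K_\varphi(\theta)$. Moving the centre of the Gaussian from $K_\varphi(\theta)$ to such a point changes its density at $y$ by a bounded factor. Since $k\le N$, it follows that

$$\frac{dP_\varphi}{dP_0}(x)\le B:=CN^4,$$

except with $P_\varphi$-probability at most $\Pr(|\nu|>k)\le\Delta$.

Let $p_x(\varphi)$ equal this ratio where it is at most $B$, and zero elsewhere. Then every $g\ge0$ satisfies

$$\mathbb E_0|\langle g,p_x\rangle-\langle g,1\rangle|\le2\Delta\|g\|_2.\tag{C.1}$$

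Indeed, for the untruncated ratio, take for $q$ the sign of the difference. Equation (B.5) and the Cauchy–Schwarz inequality give the bound $\Delta\|g\|_2$. Truncation adds at most $\Delta\|g\|_1$.

Put $A=\Delta^{-1/8}$, and let $r$ be the largest integer with $(2B)^{r+2}\le A$. For $k\ge C\log N$ we have $A\ge8$ and $\max\{2,ck/\log N\}\le r\le k$. It therefore suffices to treat learners with at most $A^r$ states and $\tau\le A/(100r)$ observations. We fix the learner's random choices.

### C.2. *A stopped run*

We stop some runs, by rules defined inductively in time. For a state $s$ at time $t$, let $\mu_s$ be the probability of reaching it without having been stopped. If $\mu_s>0$, let $g_s$ be the density of $\varphi$ given this event. Call $s$ *informative* if $\|g_s\|_2>A$. Runs are stopped at informative states.

At any other state, put

$$g_s'=g_s\mathbf 1_{\{g_s\le A^3\}},\qquad n_s(x)=\langle g'_s,p_x\rangle.$$

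On reading $x$, stop if $g_s(\varphi)>A^3$, if $p_x(\varphi)=0$, or if $n_s(x)<1-2/A$.

Since $\|g_s\|_2\le A$, we have $\langle g_s',1\rangle\ge1-1/A$. By (C.1) and Markov's inequality, $P_0(n_s<1-2/A)\le2\Delta A^2\le1/A$. The run therefore survives the step with probability

$$\mathbb E_0\big[n_s\mathbf 1_{\{n_s\ge1-2/A\}}\big]\ge1-3/A.$$

Given $s$, $x$ and survival, the density of $\varphi$ is

$$g_{s,x}=g_s'p_x/n_s(x)\le2Bg'_s\le2BA^3.\tag{C.2}$$

The density attached to each state at the next time is a mixture of these.

### C.3. *Informative states are rare*

Fix an informative state $s^*$ and put $h=g_{s^*}$. The initial density is 1, so $s^*$ is not the initial state, and (C.2) gives $h\le2BA^3$. Define

$$\Phi_t=\sum_{s\text{ at time }t}\mu_s\max\{1,\langle g_s,h\rangle\}^r,\qquad\Phi_0=1.$$

Consider a non-informative state $s$, and put $b=\max\{1,\langle g_s,h\rangle\}$. We have $\|g_s'h\|_2\le2BA^4$. By (C.1), the inequality $\langle g'_sh,p_x\rangle\le b+1/A$ fails on a set of $P_0$-measure at most $4BA^{-3}$. Outside this set, surviving observations satisfy

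$$\langle g_{s,x},h\rangle\le\frac{b+1/A}{1-2/A}\le(1+4/A)\,b.$$

On the exceptional set we use $n_s\le B$ and, from (C.2), $\langle g_{s,x},h\rangle\le2Bb$. By convexity, merging densities into states can only decrease the potential. Since $\mathbb E_0n_s\le1$, we obtain

$$\Phi_{t+1}\le\big((1+4/A)^r+(2B)^{r+2}A^{-3}\big)\Phi_t\le e^{5r/A}\Phi_t.$$

Thus $\Phi_t\le2$ for all $t\le\tau$. As $\langle h,h\rangle>A^2$, this gives $\mu_{s^*}\le2A^{-2r}$.

There are at most $\tau A^r$ states after time zero. An informative one is therefore reached with probability at most $2\tau A^{-r}\le0.01$. The other stopping rules apply with probability at most $3\tau/A\le0.03$. At a non-informative final state the output is fixed. By (B.6) and the Cauchy–Schwarz inequality, its conditional probability of success is at most $A\Delta/\varepsilon_0\le0.01$. The total probability of success is below $0.1$. ∎
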